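# Band-Limited Diffusion: Exact and Dimension-Free Perturbation Stability Beyond Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy sample can train a diffusion model without bias whenever further noising gives it exactly the law of a noised clean sample. Li, Ruiz Luyten and van der Schaar call this *perturbation stability* and show that their SDEs attain it only for diagonal Gaussian noise. We remove this restriction by changing the forward process. For each $\alpha>1$, we give one interpolant $x(0)+t\xi$, with i.i.d. band-limited noise $\xi$, that is exactly stable at all times $t\ge C\max_j r_j$. Here $\mathbf r$ is the risk vector, and $C$ does not depend on the dimension, the data or the noise law.

The noise must be additive, of known law, and independent of the data. It may have independent coordinates with $\alpha$-th moments at most $r_j^\alpha$, or with Cauchy laws when $\alpha=2$. It may also have dependent coordinates, if its log-Laplace transform is analytic with bounded partial derivatives on a polydisc. For noise in $\{0,\dots,q\}^D$, we obtain a characterization of Lee–Yang zero-freeness by convolution factors of product measures.

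Finally, no algorithm can achieve the same with a Gaussian forward process. For every non-Gaussian i.i.d. noise and every fixed diffusion time, there are bounded data distributions on which exponentially many noisy samples cannot replace one clean sample.

## 1 Introduction

**Noisy samples at high noise levels.** Tabular, medical and sensor datasets mix samples of very different quality. Li et al. (2025) attach to each sample a *risk vector* $\mathbf r$ of coordinatewise noise scales. If the noise is $\mathcal N(0,\mathrm{diag}(\mathbf r^2))$, it can be topped up to the noise of the forward process at every level above $\max_j r_j$. On this *stability interval*, the sample yields an unbiased training loss in any dimension.

**The Gaussian barrier.** Measurement errors are often bounded, discrete, heavy-tailed or correlated. Li et al. prove that their SDEs are never exactly stable for such errors, and they minimize the remaining bias instead. The reason is classical: every convolution factor of a Gaussian is Gaussian (Cramér, 1936). This leaves open whether any single forward process can handle general noise exactly.

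**Our approach: band-limited diffusion.** We look for a forward noise with the opposite property, one that has as many convolution factors as possible. An example is

$$
\mu(x)=\frac{\cosh 1-\cos x}{\pi\sinh(1)\,(1+x^2)}. \tag{1}
$$

After one fixed dilation, *every* law with second moment at most one is a factor of $\mu$. The product law $\mu^{\otimes D}$ also has strongly dependent factors. For example, take a ferromagnetic Ising model in a positive field, on any graph and at any temperature. Adding a suitable independent vector makes its coordinates exactly i.i.d., at a scale that depends only on the field.

**Contributions.** All results concern additive noise of known law that is independent of the data.

- Conceptually, one forward process is exactly stable for large nonparametric classes of noises, on a dimension-free interval (Theorem 3.1). For Gaussian forward processes, an information-theoretic obstruction applies to every non-Gaussian i.i.d. noise (Theorem 3.4).
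- Technically, zero-freeness of the Laplace transform, with a gradient bound, makes a law an exact factor of product measures. For noise in $\{0,\dots,q\}^D$ we prove a converse (Theorem 3.3).
- Algorithmically, we derive unbiased score and velocity targets (Proposition 3.5). For bounded, locally dependent noise, a training example can be generated exactly in expected linear time (Proposition 3.6).

## 2 Preliminaries

### 2.1 Background of Diffusion Models

We use the interpolant form of diffusion models (Lipman et al., 2023; Albergo et al., 2023). Given a density $\mu$ on $\mathbb R$ and data $x(0)\sim p_0$ on $\mathbb R^D$, the forward process is

$$
x(t)=x(0)+t\xi,\qquad \xi\sim\mu^{\otimes D}. \tag{2}
$$

Its marginal is $p_t=p_0*\mu_t^{\otimes D}$, where $\mu_t(y)=\mu(y/t)/t$. A Gaussian $\mu$ gives the marginals of the variance-exploding SDE.

A model learns the score $\nabla\log p_t$ or the velocity $v_t(x)=\mathbb E[\xi\mid x(t)=x]$. Since $\partial_tp_t+\nabla\cdot(v_tp_t)=0$, samples are generated by solving $\dot x=v_t(x)$ backward in time.

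### 2.2 Problem Setup

We observe $\tilde x(0)=x(0)+\epsilon$ together with a risk vector $\mathbf r\in(0,\infty)^D$ and the law $\rho$ of $\epsilon$. Both may change from sample to sample. The noise, its law and its risk are independent of $x(0)$.

We say that $\rho$ *divides* a law $\pi$ if $\pi=\rho*\nu$ for a probability measure $\nu$. Suppose that $\rho*\nu_t=\mu_t^{\otimes D}$, and draw an independent *completing noise* $Y\sim\nu_t$. Then

$$
\tilde x(t):=\tilde x(0)+Y\sim p_t\qquad\text{for every }p_0 .
$$

This identity of marginals is perturbation stability.

## 3 Method: Band-Limited Diffusion

### 3.1 Basic Definitions

Fix $\alpha>1$ and write $w_\beta(x)=(1+|x|)^{-\beta}$.

**Definition 3.1 (Forward noise).** A *forward noise of index $\alpha$* is an even, continuous probability density $\mu$ such that its characteristic function $\hat\mu$ has compact support and $\mu/w_\alpha$ is bounded above and away from zero.

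*Remark.* The density (1) has $\hat\mu(\omega)=\sinh((1-|\omega|)_+)/\sinh1$, so it has index 2. Its normalized square has index 4 and finite variance. For general $\alpha$, convolve $w_\alpha$ with an even, nonnegative Schwartz function of compact spectrum, and normalize.

**Definition 3.2 (Tail risk).** A noise has *tail risk* $\mathbf r$ if its coordinates are independent and

$$
\Pr\big(nr_j<|\epsilon_j|\le(n+1)r_j\big)\le n^{-\alpha}\qquad\text{for all }j\text{ and all integers }n\ge1 .
$$

*Remark.* By Markov's inequality, $\mathbb E|\epsilon_j|^\alpha\le r_j^\alpha$ suffices. For $\alpha=2$, Cauchy noise of scale $r_j$ also qualifies. No density or symmetry is required.

**Definition 3.3 (Lee–Yang risk).** A noise has *Lee–Yang risk* $\mathbf r$ if $M(z)=\mathbb Ee^{z\cdot\epsilon}$ converges absolutely near the closed polydisc $\{z\in\mathbb C^D:|z_j|\le1/r_j\}$, and on this polydisc

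$$
M(z)\ne0,\qquad|\partial_j\log M(z)|\le r_j\quad\text{for all }j .
$$

*Remark.* The law $\mathcal N(0,\mathrm{diag}(\mathbf r^2))$ has Lee–Yang risk $\mathbf r$, in agreement with Li et al. Every noise with an exponential moment has some finite Lee–Yang risk. Section 5 gives dependent noises whose risk does not grow with $D$.

**Definition 3.4 (Slow functions).** A smooth positive function $g$ on $\mathbb R$ is *$c$-slow* if $|g^{(k)}|\le c^kg$ for all $k\ge0$.

### 3.2 Main Theory

We answer three questions.

1. Can one forward process be exactly stable for all these noises?
2. Are the conditions on the forward noise and on the dependence necessary?
3. Could a better algorithm achieve the same with a Gaussian forward process?

**Answer to the 1st question.** Every forward noise in Definition 3.1 works.

**Theorem 3.1 (Universal stability).** *Let $\mu$ be a forward noise of index $\alpha>1$. There is a constant $C$, depending only on $\mu$, with the following property in every dimension $D$. Let $\rho$ be the law of $\epsilon'+\epsilon''$, where the summands are independent, $\epsilon'$ has tail risk $\mathbf r$, and $\epsilon''$ has Lee–Yang risk $\mathbf r$. Either summand may be zero. For every*

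$$
t\in\mathcal T(\mathbf r):=\big[\,C\max_jr_j,\ \infty\big),
$$

*there is a smooth positive probability density $\nu_t$ with $\rho*\nu_t=\mu_t^{\otimes D}$.*

Up to the constant $C$, this is the interval that Li et al. obtain for diagonal Gaussian noise. Since $\mu$ does not depend on $\rho$, one model can be trained on a dataset that mixes many kinds of noise. The proof is in Appendices A and B.

**Answer to the 2nd question.** Compact spectrum and polynomial tails are both forced.

**Proposition 3.2 (Shape of a universal noise).** *Let $\alpha>0$, and let $\pi$ be a law on $\mathbb R$ that is divisible by every law with $\mathbb E|\epsilon|^\alpha\le1$. Then $\hat\pi$ has compact support, and there is an $L$ such that $\pi([x-L,x+L])\ge|x|^{-\alpha}/2$ for all large $|x|$. Such a law exists if and only if $\alpha>1$.*

Characteristic functions of infinitely divisible laws never vanish. Hence no Lévy process can supply a universal noise, which is why we use the interpolant (2).

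For dependent noise, zero-freeness is exactly what is needed to divide all slow product densities. Define

$$
\zeta(\rho)=\sup\{\zeta\le1:\ M(z)\neq0\text{ whenever }\|z\|_\infty<\zeta\},
$$

$$
c(\rho)=\sup\{c\le1:\ \rho\text{ divides }g_1\otimes\dots\otimes g_D\text{ for all }c\text{-slow probability densities }g_j\}.
$$

**Theorem 3.3 (Zero-freeness and divisibility).** *There is an absolute constant $C_0$ such that, for all $D,q\ge1$ and every law $\rho$ on $\{0,\dots,q\}^D$,*

$$
\frac{\zeta(\rho)}{40q}\le c(\rho)\le C_0\,\zeta(\rho).
$$

*Moreover, $\rho$ has Lee–Yang risk $4q/\zeta(\rho)$ in every coordinate.*

The radius $\zeta(\rho)$ measures the distance to a phase transition in the sense of Lee and Yang (1952). The theorem describes it, up to dimension-free factors, purely in terms of sums of independent real random vectors. Both results are proved in Appendix C.

**Answer to the 3rd question.** Cramér's theorem only rules out adding independent noise to each sample. The next result also rules out reweighting, pooling of samples and iterative deconvolution.

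**Theorem 3.4 (Gaussian barrier for all algorithms).** *Let $\rho$ be a law on $\mathbb R$ that is neither Gaussian nor a point mass, and let $\gamma=\mathcal N(0,\sigma^2)$ with $\sigma>0$. There are $B,c>0$, depending on $\rho$ and $\sigma$, such that for all large $D$ there are laws $p_0,p_0'$ on $[-B,B]^D$ with*

$$
\mathrm{TV}(p_0*\rho^{\otimes D},\,p_0'*\rho^{\otimes D})\le e^{-cD},\qquad
\mathrm{TV}(p_0*\gamma^{\otimes D},\,p_0'*\gamma^{\otimes D})\ge1-e^{-cD}.
$$

One clean sample tells these two Gaussian marginals apart with error at most $e^{-cD}$. Every test based on $n$ noisy samples has worst-case error at least $(1-ne^{-cD})/2$. This holds however small the noise is and however large $\sigma$ is.

Under band-limited diffusion this failure cannot occur. On $\mathcal T(\mathbf r)$, the distance between $p_t$ and $p_t'$ is at most the distance between the noisy data laws. Theorem 3.4 is proved in Appendix D.

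### 3.3 Optimization and Sampling

The usual regression targets depend on the total noise $\epsilon+Y$, which is not observed. They can be replaced by functions of $Y$ alone.

**Proposition 3.5 (Unbiased losses).** *In the setting of Theorem 3.1, let $S_t=\nabla\log\nu_t$. There is a vector field $V_t$, independent of $p_0$, such that*

$$
\mathbb E[S_t(Y)\mid\tilde x(t)=x]=\nabla\log p_t(x),\qquad\mathbb E[V_t(Y)\mid\tilde x(t)=x]=v_t(x).
$$

*For a constant $C'$ depending only on $\mu$, we have $|S_{t,j}|\le C'/t$ and $|V_{t,j}(y)|\le C'(1+|y_j|/t)$. Consequently,*

$$
\mathbb E\|s_\theta(\tilde x(t),t)-S_t(Y)\|^2=\mathbb E\|s_\theta(x(t),t)-\nabla\log p_t(x(t))\|^2+\text{a finite constant}.
$$

*The same identity holds for the velocity if $\alpha>3$. If $2\le\alpha\le3$, it holds after both integrands are multiplied by a positive, Lebesgue-integrable weight of the network input.*

**Algorithm 1 (Training).** Repeat until convergence:

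1. Draw $(\tilde x(0),\mathbf r,\rho)$ from the dataset, and draw $t\in\mathcal T(\mathbf r)$ with $t\le T$.
2. Draw $Y\sim\nu_t$.
3. Take a gradient step on $\|v_\theta(\tilde x(0)+Y,t)-V_t(Y)\|^2$, weighted if necessary.

**Algorithm 2 (Sampling).** Draw $x(T)\sim\mu_T^{\otimes D}$, which approximates $p_T$ for large $T$. Solve $\dot x=v_\theta(x,t)$ backward in time.

Clean samples are used at all times, with $Y=t\xi$ and $V_t(Y)=\xi$. For independent coordinates, $\nu_t$ is a product, and each factor is a one-dimensional Fourier integral of $\hat\mu(t\omega)/\hat\rho_j(\omega)$ over a bounded set.

Local dependence is also tractable. A *dependency graph* for $\epsilon$ is a graph on the coordinates such that disjoint sets with no edge between them index independent subvectors.

**Proposition 3.6 (Linear time).** *Suppose that $|\epsilon_j|\le r$ for all $j$, and that $\epsilon$ has a given dependency graph of degree at most $\Delta\geq 1$. Count exact real arithmetic, evaluation of a mixed moment of $\epsilon$ or a derivative of $\mu$, and a draw from $\mu$ or the uniform law as unit operations. There is a constant $C_\Delta$, depending only on $\mu$ and $\Delta$, such that for $t\ge C_\Delta r$ one can draw $Y\sim\nu_t$ exactly in at most $C_\Delta D$ expected operations. At the same cost one obtains conditionally unbiased estimates of $S_t(Y)$ and $V_t(Y)$ that obey twice the bounds of Proposition 3.5.*

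## 4 Related Work

**Similar setups.** The risk vector, the stability interval and the stability criterion are due to Li et al. (2025). Daras et al. (2024) also train exactly from samples with Gaussian noise. Daras et al. (2025) allow unknown corruptions and accept a bias at finite times. Kruse et al. (2026) build a separate process for each of the Poisson, binomial, Gamma and negative-binomial laws, with conditionally independent pixels. They also continue below the noise level of the data, which we do not attempt. To our knowledge, no earlier forward process is exactly stable for a whole moment class of noises, or for a general class of dependent non-Gaussian noises.

**Transforming one noise into another.** Divisibility is the classical order on location experiments (Torgersen, 1991). Lou et al. (2024) reduce Laplace, Erlang and uniform location models to other models, in most cases approximately. Ruzsa and Székely (1983) show that any one integrable function with positive integral is a convolution quotient of nonnegative functions. Appendix A needs a single numerator for a whole class. It combines band-limited kernels, standard in deconvolution (Stefanski and Carroll, 1990), with the Neumann series familiar from Wiener's lemma.

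**Zero-freeness.** Preserving zero-freeness under differential operators, one variable at a time, is an idea we take from Lieb and Sokal (1981). Our invariant is a bound on logarithmic derivatives. It is preserved without loss because of the phenomenon behind Bohr's inequality (Bohr, 1914). Appendix E uses a standard cluster expansion and the Taylor method of Barvinok (2016) and Patel and Regts (2017).

**Comparison of channels.** The coding step in Theorem 3.4 is the standard wiretap construction (Wyner, 1975; Csiszár and Körner, 1978). The quadratic form used there comes from the $\chi^2$ description of the less-noisy order (Makur and Polyanskiy, 2018). The additional ingredient is Lemma D.1, which shows that only Gaussian additive noise dominates a Gaussian channel in this order.

## 5 Case Studies

We report no numerical experiments. The following noises have dimension-free Lee–Yang risk, with the same value in every coordinate.

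**Correlated Gaussian and filtered noise.** For $\mathcal N(0,\Sigma)$ we have $\nabla\log M=\Sigma z$, so the risk can be taken as $(\max_j\sum_l|\Sigma_{jl}|)^{1/2}$. Suppose that $\epsilon$ has risk $r$ and that all rows and columns of a matrix $A$ have $\ell_1$ norm at most $L$. Then $A\epsilon$ has risk $Lr$, by the chain rule.

**Arbitrary local dependence.** If $|\epsilon_j|\le r$ and there is a dependency graph of degree at most $\Delta$, the risk can be taken as $16(\Delta+1)r$ (Lemma E.1). This covers every bounded, finitely dependent time series.

**A fixed number of corrupted entries.** Let $\epsilon$ be the indicator of a uniformly random $k$-subset, or of a uniform spanning tree. Its generating polynomial has no zero when all variables have positive real part (Choe et al., 2004). Thus $\zeta(\rho)=1$, and Theorem 3.3 gives risk 4.

**Ferromagnetic noise.** Let $x\in\{\pm1\}^D$ have law proportional to $\exp(\sum J_{jl}x_jx_l+h\sum x_j)$, with all $J_{jl}\ge0$ and $h>0$. The partition function has no zero when all fields have positive real part (Lee and Yang, 1952). Hence $(x+\mathbf 1)/2$ has risk $4/\min(1,2h)$, for every graph and all coupling strengths.

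## 6 Conclusion

Exact perturbation stability extends far beyond Gaussian noise once the forward noise is band-limited. One process handles independent noises with a moment of order $\alpha>1$ and dependent noises of bounded Lee–Yang risk, at the cost of a constant factor in the stability interval. The constant is not optimized here. The noise law must be known, and times below the interval still require cleaner samples.

# Appendix

## A Stability for Independent Coordinates

We work in one dimension at time $t=1$. The plan is to show that a small noise acts almost as the identity on band-limited functions, in a norm that controls their tails.

### A.1 Weighted Band-Limited Functions

Let $\|f\|_\beta=\sup|f|/w_\beta$. For $0\le\beta\le\alpha$,

$$
\|f*g\|_\beta\le A\|f\|_\beta\|g\|_\alpha,\qquad A=2^{\alpha+1}\textstyle\int w_\alpha. \tag{3}
$$

To see this, split the integral $\int w_\beta(u)w_\alpha(x-u)\,du$. If $|u|\ge|x|/2$, then $w_\beta(u)\le2^\alpha w_\beta(x)$. If $|u|<|x|/2$, the integrand is at most $2^\alpha w_\beta(u)w_\alpha(x)\le2^\alpha w_\alpha(u)w_\beta(x)$.

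Fix a real Schwartz function $\psi$ with $\hat\psi=1$ near the support of $\hat\mu$. For $\beta\in\{\alpha-1,\alpha\}$, let $\mathcal B_\beta$ be the Banach space of continuous real $f$ with $\|f\|_\beta<\infty$ and $f*\psi=f$. Then $\mu\in\mathcal B_\alpha$ and $y\mu(y)\in\mathcal B_{\alpha-1}$.

For $f\in\mathcal B_\beta$ we have $f'=f*\psi'\in\mathcal B_\beta$. Hence

$$
\|f^{(k)}\|_\beta\le b^k\|f\|_\beta,\qquad b=A\|\psi'\|_\alpha. \tag{4}
$$

**Lemma A.1.** *As $r\to0$, $\|\psi-\psi*\rho\|_\alpha\to0$ uniformly over laws $\rho$ of tail risk $r$.*

*Proof.* Let $2r\le\delta\le1$. For $|y|\le\delta$, the mean value theorem gives $\|\psi-\psi(\cdot-y)\|_\alpha\le2^\alpha\delta\|\psi'\|_\alpha$.

Let $\rho^\delta$ be the restriction of $\rho$ to $\{|y|>\delta\}$. Consider an interval $I=\pm(nr,(n+1)r]$ that meets this set. Then $n\geq1$ and $I\subset\{|y|\ge\delta/2\}$, so

$$
\rho(I)\le n^{-\alpha}\le2^\alpha r^{\alpha-1}\int_I|y|^{-\alpha}dy\le(6/\delta)^\alpha r^{\alpha-1}\int_Iw_\alpha .
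$$

The function $y\mapsto w_\alpha(x-y)$ varies by a factor of at most $2^\alpha$ on $I$. Summing over $I$ and using (3), we find that both $\rho^\delta(\mathbb R)$ and $\|w_\alpha*\rho^\delta\|_\alpha$ are at most $A(12/\delta)^\alpha r^{\alpha-1}$. Therefore

$$
\|\psi-\psi*\rho\|_\alpha\le2^\alpha\delta\|\psi'\|_\alpha+2A(12/\delta)^\alpha r^{\alpha-1}\|\psi\|_\alpha .
$$

Let $r\to0$ and then $\delta\to0$. ∎

### A.2 Solution in One Dimension

**Lemma A.2.** *There are $r_0,c_0,K>0$, depending only on $\mu$, with the following property. If $\rho$ has tail risk $r\le r_0$, there are a $c_0$-slow probability density $g$ and a smooth function $h$ such that*

$$
\rho*g=\mu,\qquad\rho*h=y\mu,\qquad\tfrac12\mu\le g\le\tfrac32\mu,\qquad|h^{(k)}(y)|\le K(1+|y|)\,c_0^k\,g(y)\quad(k\ge0).
$$

*Proof.* On $\mathcal B_\beta$, define

$$
Nf=f-f*\rho=f*(\psi-\psi*\rho).
$$

By (3) and Lemma A.1, the operator norm of $N$ tends to zero uniformly as $r\to0$. For small $r$, the operator $R=\sum_{k\ge0}N^k$ therefore satisfies $\rho*Rf=f$, and $R$ tends to the identity in norm.

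Put $g=R\mu$ and $h=R(y\mu)$. Since $\inf\mu/w_\alpha>0$, we can choose $r_0$ so that $\|R\|\le2$ on both spaces and $|g-\mu|\le\mu/2$. Integrating $\rho*g=\mu$ gives $\int g=1$.

Let $K=4\|\mu\|_\alpha/\inf(\mu/w_\alpha)\ge1$. By (4), $|g^{(k)}|\le Kb^kg$ and $|h^{(k)}|\le K(1+|y|)b^kg$. Take $c_0=Kb$. ∎

*Remark.* The case $\rho=\delta_0$ shows that $\mu$ itself is $c_0$-slow.

## B Stability for Dependent Coordinates

Formally, the completing density is $M(-\nabla)^{-1}$ applied to a product density. The difficulty is its positivity, since the ratio of the two can be exponentially large or small in $D$. We remove the variables one at a time, using an estimate that loses nothing at each step.

### B.1 A Lossless One-Variable Estimate

**Lemma B.1.** *Let $\lambda_k\in\mathbb C$ satisfy $\lambda_0=1$ and $|\lambda_k|\le10^{-k}$, and define $\Lambda[\sum a_kz^k]=\sum a_k\lambda_k$. Let $f,u$ be holomorphic near the closed unit disc. Suppose that $f\neq0$, $|f'|\le|f|$ and $|u|\le|f|$ on the disc. Then*

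$$
\Big|\frac{\Lambda f}{f(0)}-1\Big|\le\frac13,\qquad|\Lambda u|\le|\Lambda f| .
$$

*Proof.* Normalize $f(0)=1$. Then $|f|\le e$ on the disc, so its Taylor coefficients have modulus at most $e$. For every $k\geq 0$,

$$
\big|\Lambda[z^kf]-\lambda_k\big|\le e\sum_{n\ge1}10^{-k-n}\le10^{-k}/3 .
$$

The case $k=0$ is the first claim. It also follows that $m_k=\Lambda[z^kf]/\Lambda f$ satisfies $m_0=1$ and $|m_k|\le2\cdot10^{-k}$. Hence

$$
P(\theta)=1+2\,\mathrm{Re}\sum_{k\ge1}m_ke^{-ik\theta}\ge\frac59 .
$$

So $P(\theta)\,d\theta/2\pi$ is a probability measure on the circle, and $e^{ik\theta}$ has mean $m_k$ under it for $k\ge0$. Expanding $u/f=\sum a_kz^k$ gives

$$
\frac{\Lambda u}{\Lambda f}=\sum_ka_km_k=\int_0^{2\pi}\frac uf(e^{i\theta})\,P(\theta)\,\frac{d\theta}{2\pi}.
$$

The right side has modulus at most one. ∎

### B.2 Division of Product Densities

**Theorem B.2.** *Let $\rho$ have Lee–Yang risk $\mathbf r$, and let $g_j$ be a $(10r_j)^{-1}$-slow probability density for each $j$. Put $G=g_1\otimes\dots\otimes g_D$.*

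1. *There is a smooth positive probability density $\nu$ with $\rho*\nu=G$. For any ordering of the coordinates, the conditional density of $y_j$ given the earlier ones lies between $\frac23g_j$ and $\frac43g_j$.*
2. *Fix $j$. Let $h$ be smooth with $|h^{(k)}(y)|\le H(y)(10r_j)^{-k}g_j(y)$ for all $k\ge0$, where $Hg_j$ is bounded. Let $G^h$ be $G$ with $g_j$ replaced by $h$. There is a bounded function $J$ with $\rho*J=G^h$ and $|J(y)|\le2H(y_j)\nu(y)$. If $h=g_j'$, then $J=\partial_j\nu$.*

*Proof.* Rescale the coordinates so that all $r_j=1$. Let $F=1/M$. It is holomorphic near the closed unit polydisc and has real Taylor coefficients. On the polydisc, $F\ne0$ and $|\partial_lF|\le|F|$ for all $l$.

*Step 1: inversion.* Let $\mathcal E$ be the space of smooth $\phi$ with $\sup_\kappa10^{|\kappa|}\|\partial^\kappa\phi\|_\infty<\infty$. Each $g_j$ is bounded, since $\sup g_j\le\int|g_j'|$. Thus $G,G^h\in\mathcal E$.

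For a function $\sum a_\kappa z^\kappa$ holomorphic near the closed unit polydisc, the operator $\sum a_\kappa(-\partial)^\kappa$ converges absolutely on $\mathcal E$ and preserves it. Products of such functions correspond to compositions of operators.

For $\phi\in\mathcal E$, the Taylor series of $\phi(w-\epsilon)$ in $\epsilon$ converges to it and is dominated by a multiple of $e^{\|\epsilon\|_1/10}$, which is integrable. Therefore $\rho*\phi=M(-\nabla)\phi$. Define

$$
\nu=F(-\nabla)G,\qquad J=F(-\nabla)G^h .
$$

Then $\rho*\nu=G$ and $\rho*J=G^h$. Also $J=\partial_j\nu$ when $h=g_j'$.

*Step 2: positivity.* Fix $y\in\mathbb R^D$. Let $\Lambda_j$ act on the variable $z_j$ by

$$
\Lambda_j[z_j^k]=(-1)^kg_j^{(k)}(y_j)/g_j(y_j).
$$

Put $F_0=F$ and $F_j=\Lambda_jF_{j-1}$, a function of $z_{j+1},\dots,z_D$. Then $\nu(y)=G(y)F_D$. The functional $\Lambda_j$ is an integral over $|z_j|=1$ against a bounded kernel. It therefore preserves holomorphy in the other variables and commutes with their derivatives.

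We claim that on the closed unit polydisc

$$
F_j\ne0,\qquad|\partial_lF_j|\le|F_j|\quad(l>j). \tag{5}
$$

This holds for $j=0$. Assume it for $j-1$ and freeze $z_{j+1},\dots,z_D$. Apply Lemma B.1 to $f=F_{j-1}$ and $u=\partial_lF_{j-1}$, as functions of $z_j$. Its two conclusions give the two parts of (5).

All Taylor coefficients are real, so the lemma also gives $F_j(0)/F_{j-1}(0)\in[\frac23,\frac43]$. Since $F(0)=1$, we conclude that $\nu(y)>0$. Integrating $\rho*\nu=G$ gives $\int\nu=1$.

*Step 3: conditional densities.* The series defining $\nu$ converges in $L^1$, and $\int g_l^{(k)}=0$ for $k\ge1$. So the marginal density of $(y_1,\dots,y_j)$ is $g_1(y_1)\cdots g_j(y_j)F_j(0)$. The conditional density of $y_j$ is $g_j(y_j)F_j(0)/F_{j-1}(0)$. The ordering was arbitrary, which proves part 1.

*Step 4: the bound on $J$.* Order the coordinates so that $j$ is last. Let $f=\sum f_kz_j^k$ be the function that remains after the other $D-1$ steps. By (5), $|f_k|\le e|f(0)|$. Hence

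$$
\frac{|J(y)|}{G(y)}\le H(y_j)\sum_k|f_k|10^{-k}\le\tfrac43H(y_j)|f(0)|,\qquad\frac{\nu(y)}{G(y)}\ge\tfrac23|f(0)| .
$$

This proves part 2. ∎

### B.3 Proofs of Theorem 3.1 and Proposition 3.5

Take $C=\max(1/r_0,10c_0)$ and $t\ge C\max_jr_j$. Let $\rho_j'$ be the law of $\epsilon_j'$. Apply Lemma A.2 to $\epsilon_j'/t$ and rescale. This gives $(c_0/t)$-slow densities $g_j\le\frac32\mu_t$ and functions $h_j$ with

$$
\rho_j'*g_j=\mu_t,\qquad\rho_j'*h_j=(y/t)\mu_t,\qquad|h_j^{(k)}|\le K(1+|y|/t)(c_0/t)^kg_j .
$$

Since $c_0/t\le(10r_j)^{-1}$, Theorem B.2 applies to $\epsilon''$ and these $g_j$. The resulting density $\nu_t$ satisfies $\rho*\nu_t=\mu_t^{\otimes D}$. This proves Theorem 3.1.

Part 2 of Theorem B.2, with $h=g_j'$, gives $|S_{t,j}|\le2c_0/t$. With $h=h_j$, it gives a bounded $J_j$ such that $\rho*J_j=(y_j/t)\mu_t^{\otimes D}$. Set $V_{t,j}=J_j/\nu_t$, so that $|V_{t,j}|\le2K(1+|y_j|/t)$.

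Whenever $\phi\nu_t$ is bounded,

$$
\mathbb E[\phi(Y)\mid\tilde x(t)=x]=\frac{\big(p_0*\rho*(\phi\nu_t)\big)(x)}{p_t(x)} .
$$

For $\phi=S_{t,j}$ this equals $\partial_j\log p_t(x)$. For $\phi=V_{t,j}$ it equals $v_{t,j}(x)$.

The loss identities now follow from the bias–variance decomposition, provided that the targets have finite (weighted) second moments. The score target is bounded. The density of $Y_j$ is at most $2\mu_t$, so $V_t(Y)$ is square integrable when $\alpha>3$. Finally, $\nu_t\le2^D\mu_t^{\otimes D}$. So $\|V_t\|^2\nu_t$ is bounded when $\alpha\ge2$, and any integrable weight gives a finite second moment. ∎

## C Necessary Conditions

### C.1 Proof of Proposition 3.2

For $0<s\le1$, the uniform law on $\{\pm s\}$ divides $\pi$. Its characteristic function is $\cos(s\omega)$. Every $\omega$ with $|\omega|\ge2$ is a zero of one of these functions, so $\hat\pi$ vanishes outside $[-2,2]$.

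Choose $I=[-L,L]$ with $L\geq1$ and $\pi(I)\ge3/4$. For large $|x|$, let $\theta=|x|^{-\alpha}\le1/4$ and write

$$
\pi=\big((1-\theta)\delta_0+\theta\delta_x\big)*\nu .
$$

Then $\nu(I)\ge\pi(I)-\theta\ge1/2$, so $\pi(I+x)\ge\theta/2$. Summing over large multiples $x$ of $3L$ shows that $\alpha>1$. Existence for $\alpha>1$ follows from Theorem 3.1. ∎

### C.2 Proof of Theorem 3.3

*Zero-freeness implies divisibility.* Write $\zeta=\zeta(\rho)$ and let $\|z\|_\infty\le\zeta/2$. With the other variables fixed, $M$ is a nonzero polynomial in $e^{z_j}$ of degree at most $q$. If its roots are $s_l$, then

$$
\partial_j\log M=\sum_l\big(1-s_le^{-z_j}\big)^{-1}.
$$

Suppose that $|1-s_le^{-z_j}|\le\zeta/4$ for some $l$. Then $s_l=e^{z_j+u}$ with $|u|\le\zeta/3$. This gives a zero of $M$ in the open polydisc of radius $\zeta$, a contradiction.

Hence $|\partial_j\log M|\le4q/\zeta$, and $\rho$ has Lee–Yang risk $4q/\zeta$. Theorem B.2 gives $c(\rho)\ge\zeta/(40q)$.

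*Divisibility implies zero-freeness.* Let $f$ be a fixed dilation of (1) that is 1-slow. Since $f$ is even and not constant, $f'/f$ takes every value in $[-\kappa,\kappa]$ for some absolute $\kappa\in(0,1]$. Let $0<c<c(\rho)$, and let $a,b\in\mathbb R^D$ have all entries of modulus at most $\kappa c/2$. We show that $M(-a-ib)\ne0$.

Choose $x_j$ with $(f'/f)(x_j)=2a_j/c$, and put

$$
g_{n,j}(w)=\Big(\frac{f(x_j+cw/(2n))}{f(x_j)}\Big)^n\,(2+\cos b_jw).
$$

By the Leibniz rule, the product of a $c_1$-slow and a $c_2$-slow function is $(c_1+c_2)$-slow. The last factor is $|b_j|$-slow. So $g_{n,j}$ is $c$-slow, and it is integrable. There is therefore a finite positive measure $\nu_n$ with $\rho*\nu_n=\bigotimes_jg_{n,j}$.

As $n\to\infty$, the right side converges locally uniformly to $e^{a\cdot w}P(w)$, where $P(w)=\prod_j(2+\cos b_jw_j)$. Since $\rho$ has an atom, the $\nu_n$ have locally uniformly bounded densities. Since $\rho$ has finite support, any vague limit point $\nu$ satisfies $\rho*\nu=e^{a\cdot w}P$.

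Put $\rho_a=e^{-a\cdot x}\rho$ and $\nu_a=e^{-a\cdot y}\nu$. Then $\rho_a*\nu_a=P$, and positivity forces $\nu_a$ to have a bounded density. On the cube $Q_L=[-L,L]^D$ we obtain

$$
\int_{Q_L}e^{-ib\cdot w}P(w)\,dw=M(-a-ib)\int_{Q_L}e^{-ib\cdot y}\,\nu_a(dy)+O(L^{D-1}).
$$

Divided by $(2L)^D$, the left side converges to a product of factors equal to $\frac12$ (where $b_j\ne0$) or $3$ (where $b_j=0$). Hence $M(-a-ib)\ne0$. This proves $\zeta(\rho)\ge\kappa\,c(\rho)/2$. ∎

## D The Gaussian Barrier

### D.1 A One-Dimensional Separation

Let $f\ge0$ be a bounded function of compact support, and let $|h|$ be at most a multiple of $f$. With the convention $0/0=0$, define

$$
Q_\rho(h,f)=\int\frac{|h*\rho|^2}{f*\rho}.
$$

**Lemma D.1.** *For $\rho$ and $\gamma$ as in Theorem 3.4, there are a bounded probability density $f$ of compact support and a real function $h$ with $|h|\le f$, $\int h=0$ and $Q_\rho(h,f)<Q_\gamma(h,f)$.*

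*Proof.* Suppose not. Then $Q_\rho\ge Q_\gamma$ for every pair $(h,f)$ as above, including complex $h$. Indeed, we may rescale $f$ and $h$, and the real and imaginary parts of $h$ contribute additively. Also, when $\int h=0$, adding $sf$ to $h$ adds $s^2\int f$ to both forms.

*Step 1: $\rho$ has Gaussian tails.* Translating $\rho$ does not change $Q_\rho$, so assume that $m=\rho([0,1])>0$. Let $u=\mathbf 1_{[-2,2]}$, and for an integer $n$ take $f=u+u(\cdot-n)$ and $h=u-u(\cdot-n)$. With $A_0=u*\rho$ and $A_n=A_0(\cdot-n)$,

$$
Q_\rho=8-4\int\frac{A_0A_n}{A_0+A_n}.
$$

So this integral is no larger for $\rho$ than for $\gamma$. On $[n,n+1]$ we have $A_0\ge\rho([n,n+1])$, $A_n\ge m$ and $A_0+A_n\le2$. For $\gamma$, bound the integrand by $\min(A_0,A_n)$ and split the integral at $n/2$. This gives

$$
\tfrac m2\,\rho([n,n+1])\le8\,\gamma\big([\,|n|/2-2,\infty)\big).
$$

Hence $M(z)=\mathbb Ee^{z\epsilon}$ is entire of order at most two.

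*Step 2: $M$ has no zeros.* For $z=a+ib$, take $f=e^{-2ax}\mathbf 1_{[-L,L]}$ and $h=e^{-zx}\mathbf 1_{[-L,L]}$. Let $E_s$ be the event $|Ls-\epsilon|\le L$. Then

$$
\frac{Q_\rho}{L}=\int\frac{|\mathbb E[e^{z\epsilon};E_s]|^2}{\mathbb E[e^{2a\epsilon};E_s]}\,ds .
$$

By Cauchy–Schwarz, the integrand is at most $\Pr(E_s)$. The range $|s|>1$ therefore contributes at most $\mathbb E|\epsilon|/L$. Dominated convergence on $|s|<1$ gives

$$
\lim_{L\to\infty}\frac{Q_\rho}{2L}=\frac{|M(z)|^2}{M(2a)} .
$$

For $\gamma$ this limit is $e^{-\sigma^2|z|^2}>0$. Thus $M(z)\ne0$.

By Hadamard's factorization theorem, $M$ is the exponential of a polynomial of degree at most two. So $\rho$ is Gaussian or a point mass, a contradiction. ∎

### D.2 Proof of Theorem 3.4

Take $f,h$ from Lemma D.1, supported in $[-B,B]$, and let $0<\theta\le1/2$. For $u\in\{\pm1\}^D$, define the density $f_u=\bigotimes_j(f+\theta u_jh)$.

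For $\pi\in\{\rho,\gamma\}$, let $\ell^\pi_u$ be the density of $f_u*\pi^{\otimes D}$ with respect to $P_\pi=(f*\pi)^{\otimes D}$. Its average over $u$ equals 1. Draw $u$ uniformly and then $w\sim f_u*\pi^{\otimes D}$. The variable $Z_\pi=\log\ell^\pi_u(w)$ is a sum of $D$ i.i.d. terms in $[\log\frac12,\log\frac32]$, each with mean

$$
I_\pi=\tfrac12\theta^2Q_\pi(h,f)+O(\theta^4).
$$

Fix $\theta$ so small that $I_\rho<I_\gamma$, and choose $I_\rho<R_1<R<R_2<I_\gamma$. Draw two independent lists of $N=\lceil e^{RD}\rceil$ independent uniform words. Let $p_0$ and $p_0'$ be the averages of $f_u$ over the first and second list.

*The noisy laws are close.* Split $\ell_u^\rho$ according to whether it exceeds $e^{R_1D}$. Bound the lower part by its variance and the upper part by its mean. This gives

$$
\mathbb E\,\|p_0*\rho^{\otimes D}-P_\rho\|_{L^1}\le\sqrt{e^{R_1D}/N}+2\Pr(Z_\rho>R_1D).
$$

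The same bound holds for $p_0'$.

*The Gaussian marginals are far apart.* Let $E$ be the set where $\ell_u^\gamma>e^{R_2D}$ for some $u$ in the first list. The second list is independent of $E$, so Markov's inequality gives

$$
\mathbb E\,(p_0'*\gamma^{\otimes D})(E)=\mathbb E\,P_\gamma(E)\le Ne^{-R_2D}.
$$

Also $\mathbb E\,(p_0*\gamma^{\otimes D})(E^c)\le\Pr(Z_\gamma\le R_2D)$.

By Hoeffding's inequality, the sum of these four expectations is at most $e^{-cD}$ for some $c>0$ and all large $D$. Some pair of lists attains this bound. ∎

## E Locally Dependent Noises

In a graph of degree at most $\Delta\geq1$, at most $(e\Delta)^{k-1}$ connected sets of size $k$ contain a given vertex (Borgs et al., 2013). They can be listed in time exponential in $k$, with a base that depends only on $\Delta$ (Patel and Regts, 2017).

### E.1 A Dimension-Free Risk

**Lemma E.1.** *If $|\epsilon_j|\le1$ and $\epsilon$ has a dependency graph of degree at most $\Delta\ge1$, then $\epsilon$ has Lee–Yang risk $16(\Delta+1)$ in every coordinate.*

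*Proof.* Let $\|z\|_\infty\le1/(16(\Delta+1))$ and $u_i=e^{z_i\epsilon_i}-1$. Then $|u_i|\le\delta:=1/(15(\Delta+1))$. Put $Z(S)=\mathbb E\prod_{i\in S}(1+u_i)$. We show by induction on $|S|$ that, for $j\notin S$ and bounded $\phi$ on $[-1,1]$,

$$
\Big|\mathbb E\Big[\phi(\epsilon_j)\prod_{i\in S}(1+u_i)\Big]\Big|\le2e\|\phi\|_\infty|Z(S)|. \tag{6}
$$

Apply (6) to smaller sets, with $\phi(\epsilon_i)=u_i$, and note that $2e\delta\le1/(\Delta+2)$. For every $S'\subset S$, this gives

$$
|Z(S')|\le\Big(1+\frac1{\Delta+1}\Big)^{|S\setminus S'|}|Z(S)|. \tag{7}
$$

In particular $Z(S)\ne0$.

Expand the product in (6) over subsets of $S$. Group the terms by the connected component $U$ of $j$ in the subset together with $j$. Let $\bar U$ consist of $U$ and its neighbors, so that $|\bar U|\le(\Delta+1)|U|$. By independence, the expectation equals

$$
\sum_U\mathbb E\Big[\phi(\epsilon_j)\prod_{i\in U\setminus\{j\}}u_i\Big]\,Z(S\setminus\bar U).
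$$

By (7), its modulus is at most $\|\phi\|_\infty|Z(S)|\sum_{k\ge1}(e\Delta\delta)^{k-1}e^k$. Since $e^2\Delta\delta\le1/2$, this proves (6).

Finally, take $\phi(x)=xe^{z_jx}$ and let $S$ contain all coordinates except $j$. Then (6) and (7) give $|\partial_jM|\le3e(1+\delta)|M|\le16|M|$. ∎

### E.2 Proof of Proposition 3.6

Let $R=16(\Delta+1)r$ and $t\ge10c_0\Theta R$, where $\Theta\geq1$ is chosen below. Use Theorem B.2 with $g_i=\mu_t$.

For complex $|\tau_i|\le\Theta$, multiply $\Lambda_i[z_i^k]$ by $\tau_i^k$. The hypotheses of Lemma B.1 still hold after rescaling by $R$. For a set $S$ of coordinates, let $\Phi_S$ be the result of applying these functionals to the reciprocal Laplace transform of $\epsilon_S$. For $j\in S$, define $\Phi_S^h$ in the same way, with $h^{(k)}/g_j$ in place of $g_j^{(k)}/g_j$. Let $Q_S$ denote either ratio

$$
\Phi_S/\Phi_{S\setminus\{j\}}\qquad\text{or}\qquad\Phi^h_S/\Phi_S .
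$$

The proof of Theorem B.2 shows that both are holomorphic in $(\tau_i)$ and bounded by $4/3$ and $2H(y_j)$, respectively.

When all $\tau_i=1$, the first ratio with $S=\{1,\dots,j\}$ is the conditional density of $Y_j$ divided by $\mu_t$. The second ratio with $S=\{1,\dots,D\}$ is $S_{t,j}$ for $h=\mu_t'$, and $V_{t,j}$ for $h=(y/t)\mu_t$.

*Locality.* By Möbius inversion,

$$
Q_S=\sum_{j\in U\subset S}W_U,\qquad W_U=\sum_{j\in U'\subset U}(-1)^{|U\setminus U'|}Q_{U'} .
$$

By independence, $Q_{U'}$ depends only on the component of $j$ in $U'$. Hence $W_U=0$ unless $U$ is connected.

Setting $\tau_i=0$ for $i\ne j$ has the same effect as deleting $i$. So $W_U$ vanishes whenever such a $\tau_i$ with $i\in U$ is zero. On the diagonal $\tau_i=\tau$, it follows that $W_U=O(\tau^{|U|-1})$.

Write $Q_S=\sum_ka_k\tau^k$. The coefficients $a_0,\dots,a_k$ involve only connected sets $U\ni j$ of size at most $k+1$. Each set requires arithmetic on power series in at most $k+1$ variables, truncated at degree $k$, and these have at most $4^k$ coefficients. So $a_0,\dots,a_k$ can be computed in at most $\Gamma^{k+1}$ operations, where $\Gamma\ge2$ depends only on $\Delta$. Take $\Theta=4\Gamma$. Cauchy's estimate gives $|a_k|\le\Theta^{-k}\sup|Q_S|$.

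*Drawing $Y$.* Given $Y_1,\dots,Y_{j-1}$, propose $y_j\sim\mu_t$ and draw $\upsilon$ uniformly from $[0,4/3]$. Accept if $\upsilon<\sum_ka_k$, using the first ratio. This is exact rejection sampling with acceptance probability $3/4$.

After order $k$, the sum is known to within $\Theta^{-k}/2$. The comparison is then undecided with probability at most $\Theta^{-k}$. The expected cost of one proposal is $O(\sum_k\Gamma^{k+2}\Theta^{-k})=O(\Gamma^2)$.

*Estimating the targets.* Draw an independent integer $N\geq0$ with $\Pr(N\ge k)=(2\Gamma)^{-k}$. Using the second ratio, output $\sum_{k\le N}(2\Gamma)^ka_k$. This has mean $\sum_ka_k$, modulus at most $4H(y_j)$, and expected cost $O(\Gamma)$.

Summing the costs over the $D$ coordinates completes the proof. ∎
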